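\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle\langle #1,#2\rangle\rangle}
\newcommand{\tn}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Sharp Error Bounds for the Generalized Dantzig Selector\\ with Unitarily Invariant Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Dantzig selector estimates a structured matrix by minimizing a norm under a dual-norm constraint. Its known error bounds are proportional to a restricted compatibility constant, and they are never smaller than the rate given by the Gaussian width of the error cone. We show that for unitarily invariant norms neither quantity governs the error. Under sub-Gaussian measurements, throughout the undersampled regime above an explicit sample size, the restricted compatibility constant can be replaced by the compatibility constant of rank-$r$ matrices. This cannot be improved in the worst case. The proof uses the dual solution and shows that the estimator effectively thresholds at the edge of the noise spectrum. For the spectral $k$-support norm we determine the error up to constants. With fewer measurements than unknowns, it is minimax optimal and free of the condition number. For $d\times d$ matrices this improves on earlier bounds, and on oracle-constrained least squares with the same norm, by a factor as large as $\sqrt{d/r}$.
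\end{abstract}

\section{Introduction}

Many problems in recommendation, vision and signal processing ask for a matrix $\Theta^*\in\R^{d\times p}$, $d\le p$, of rank at most $r$, given the measurements
\[
y_i=\ip{\Theta^*}{X_i}+\omega_i,\qquad i=1,\dots,n .
\]
Here $\ip AB=\Tr(A^TB)$, the noise $\omega_i$ has level $\tau$, and usually $n\le dp$. For a norm $R$ with dual $R^*$, the generalized Dantzig selector (GDS) is
\begin{equation}\label{eq:gds}
\hat\Theta\in\argmin_{\Theta}\ R(\Theta)\quad\text{s.t.}\quad
R^*\Big(\frac1n\sum_{i=1}^n\big(y_i-\ip{X_i}{\Theta}\big)X_i\Big)\le\lambda .
\end{equation}

The estimator originates in \cite{CT}. For the trace norm it attains the minimax rate $\tau\sqrt{rp/n}$ \cite{CP}. General norms have been studied through the error cone $\mathcal E=\mathrm{cone}\{\Delta\mid R(\Theta^*+\Delta)\le R(\Theta^*)\}$ and its spherical section $\mathcal A$ \cite{CRPW,ALMT}. Extending the Gaussian results of \cite{CCB,CLR}, Chen and Banerjee \cite{CB} proved for sub-Gaussian measurements that $n\gtrsim w^2(\mathcal A)$ implies
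\begin{equation}\label{eq:old}
\|\hat\Theta-\Theta^*\|_F\lesssim\Psi\lambda,\qquad
\Psi=\sup_{\Delta\in\mathcal A}R(\Delta),\qquad \lambda\asymp\frac{\tau\,w(\Omega_R)}{\sqrt n},
\end{equation}
where $w$ is the Gaussian width and $\Omega_R$ is the unit ball of $R$. For unitarily invariant norms they bounded these quantities through the ratio $\rho$ of the largest to the smallest singular value of a subgradient at $\Theta^*$. Their sample size is of order $\rho^2rp$. Their bound on $\Psi$ is $2\Phi$ plus a term that grows linearly in $\rho$, where
\[
\Phi=\sup\{R(W)\mid \rank(W)\le r,\ \|W\|_F=1\}.
\]
A better general rate, $\tau w(\mathcal A)/\sqrt n$, is attained by least squares under the oracle constraint $R(\Theta)\le R(\Theta^*)$. For Gaussian measurements and small noise, this is the true order of the error of that estimator \cite{OTH}. Recent work such as \cite{FXZT,HL} studies the sample size under heavy tails, which is a separate question.

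In this work we go below both rates. We prove the following for unitarily invariant norms, with the estimator, the order of $\lambda$ and the measurement model of \cite{CB}.
\begin{itemize}
\item If $n\gtrsim\rho_0^2rp$, where $\rho_0\le\rho$ is a root-mean-square version of $\rho$, then the error is at most $8\sqrt{\rho_0}\,\Phi\lambda$.
\item If $\rho_1^2rp\lesssim n\le dp$, where $\rho_1$ is a variant of $\rho_0$ that accounts for a neighborhood of $\Theta^*$, then
\begin{equation}\label{eq:new}
\|\hat\Theta-\Theta^*\|_F\lesssim\Phi\lambda .
\end{equation}
This is our main result (Theorem \ref{th:main}). It deletes the term involving $\rho$ from \eqref{eq:old}, and it matches a worst-case lower bound that holds for every such norm (Theorem \ref{th:lower}).
\item For the spectral $k$-support norm with $k=r$, the main example of \cite{CB}, $\rho$ is the condition number of $\Theta^*$ and $\rho_1=2\rho_0$. Take $d=p$ and measure errors in units of $\tau\sqrt{rp/n}$. The bound of \cite{CB} is then $\rho$, and the Gaussian width rate is at least of order $\min\{\rho_0,\sqrt{d/r}\}$. For $n\gtrsim\rho_0^2rp$ and $\rho_0\lesssim d/r$, we show that the sharp order is
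\[
1+\rho_0^{7/6}(r/d)^{2/3}
\]
(Theorem \ref{th:ksup}). This stays bounded up to $\rho_0=(d/r)^{4/7}$.
\end{itemize}
The bound \eqref{eq:new} has two costs. Its failure probability is $C\exp(-p^{1/14})$ instead of being exponentially small in $p$. Also, $\rho_1$ can exceed $\rho$. We do have $\rho_1\lesssim\rho$ when $\Phi\lambda$ is of the minimax order and the subgradients do not degenerate near $\Theta^*$.

The earlier analyses use only that $\hat\Theta$ is feasible and that $R(\hat\Theta)\le R(\Theta^*)$. We use the full optimality conditions. They force the spurious singular vectors of $\hat\Theta$ to lie near the leading singular vectors of the residual. The spurious singular values are then controlled by \emph{differences} between leading singular values of the noise, which are much smaller than the noise itself.

Section \ref{sec:det} contains the deterministic argument, and Section \ref{sec:prelim} collects facts on random matrices. Section \ref{sec:rand} proves the main theorem and compares it with \eqref{eq:old}. Section \ref{sec:ex} treats two families of norms, and Section \ref{sec:conc} concludes.

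\section{Deterministic Recovery Guarantees}\label{sec:det}

Fix $1\le r<d$ and $\lambda>0$. A vector is \emph{sorted} if it is nonnegative and nonincreasing. We write $\sigma(M)\in\R^d$ for the sorted singular values of $M$, and put $\sigma^*=\sigma(\Theta^*)$ and $\hat\sigma=\sigma(\hat\Theta)$. Let
\[
\|M\|_{[j]}=\|\sigma(M)_{1:j}\|_2=\max\{\ip MW\mid\rank(W)\le j,\ \|W\|_F=1\}.
\]
Note that $\|M\|_{[j]}\le\sqrt{j/r}\,\|M\|_{[r]}$ for $j\ge r$. We use the following classical facts \cite{Bh,Le}.

\begin{lemm}\label{lem:facts}
Let $R$ be a unitarily invariant norm.
\begin{itemize}
\item[(i)] $R(M)=f(\sigma(M))$ and $R^*(M)=f^*(\sigma(M))$ for a symmetric gauge $f$.
\item[(ii)] If $\Gamma\in\partial R(M)$, then $\sigma(\Gamma)\in\partial f(\sigma(M))$. Moreover, $\Gamma$ and $M$ have singular value decompositions with the same singular vectors and with sorted singular values.
\item[(iii)] (Weyl) $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.
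\item[(iv)] (Mirsky) $\|\sigma(A)_{1:j}-\sigma(B)_{1:j}\|_2\le\|A-B\|_{[j]}$.
\end{itemize}
\end{lemm}

Rescaling $R$ only rescales $\lambda$, so we normalize $f(1,\dots,1)=d$. Averaging over permutations gives $f\ge\|\cdot\|_1$. Hence
\begin{equation}\label{eq:norms}
R\ge\|\cdot\|_\tn,\qquad R^*\le\|\cdot\|_\op,\qquad \Phi\ge\sqrt r,\qquad \|\cdot\|_{[r]}\le\Phi R^* .
\end{equation}
Fix a sorted $\theta^*\in\partial f(\sigma^*)$ whose smallest entry $\theta^*_{\min}$ is positive, and define
\[
h=\|\theta^*_{1:r}\|_2\le\Phi,\qquad \rho_0=\frac{h}{\sqrt r\,\theta^*_{\min}} .
\]
Then $1\le\rho_0\le\rho=\theta^*_{\max}/\theta^*_{\min}$. For any solution $\hat\Theta$ of \eqref{eq:gds}, put
\[
\cH W=\frac1n\sum_i\ip{X_i}{W}X_i,\qquad \Xi=\frac1n\sum_i\omega_iX_i,\qquad
\Delta=\hat\Theta-\Theta^*,\qquad Z=\Xi-\cH\Delta .
\]
The constraint reads $R^*(Z)\le\lambda$. The design enters through the restricted isometry constant
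\[
\delta=\sup\{\|(\cH-I)W\|_{[r]}\mid\rank(W)\le r,\ \|W\|_F=1\}.
\]
As in \cite{CT,CP}, split the singular value decomposition of an arbitrary $W$ into consecutive blocks of length $r$. Each block after the first has Frobenius norm at most $r^{-1/2}$ times the trace norm of its predecessor. Therefore
\begin{equation}\label{eq:rip}
\|(\cH-I)W\|_{[r]}\le\delta\big(\|W\|_{[r]}+\|W\|_\tn/\sqrt r\big).
\end{equation}
We also have
\begin{equation}\label{eq:interp}
\|W\|_F^2\le\|W\|_{[r]}^2+\sigma_r(W)\|W\|_\tn\le\|W\|_{[r]}^2+\|W\|_{[r]}\|W\|_\tn/\sqrt r .
\end{equation}

Our first bound uses the subgradients constructed in \cite{CB}, together with an interpolation step in the spirit of cone invertibility factors \cite{YZ}.

\begin{theo}\label{th:first}
If $\lambda\ge R^*(\Xi)$ and $\delta\le1/(8\rho_0)$, then
\[
\|\Delta\|_{[r]}\le4\Phi\lambda,\qquad \|\Delta\|_F\le8\sqrt{\rho_0}\,\Phi\lambda .
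\]
\end{theo}

\begin{proof}
Write $\Theta^*=U_1\Diag(\sigma^*_{1:r})U_2^T$, where $U_1,U_2$ have $r$ orthonormal columns. Let $\Delta'=(I-U_1U_1^T)\Delta(I-U_2U_2^T)$, and obtain $O$ from $\Delta'$ by replacing its nonzero singular values with $1$. The matrix $U_1\Diag(\theta^*_{1:r})U_2^T+\theta^*_{\min}O$ has singular values dominated by $\theta^*$, and its inner product with $\Theta^*$ is $R(\Theta^*)$. It is therefore a subgradient at $\Theta^*$, which gives
\begin{equation}\label{eq:cone}
R(\Theta^*)-R(\hat\Theta)+\theta^*_{\min}\|\Delta'\|_\tn\le h\|\Delta\|_{[r]} .
\end{equation}
Since $\Theta^*$ is feasible, $\|\Delta'\|_\tn\le\rho_0\sqrt r\|\Delta\|_{[r]}$. Next,
\[
\Delta-\Delta'=U_1U_1^T\Delta+(I-U_1U_1^T)\Delta U_2U_2^T ,
\]
and each term has trace norm at most $\sqrt r\|\Delta\|_{[r]}$. Thus $\|\Delta\|_\tn\le3\rho_0\sqrt r\|\Delta\|_{[r]}$. As $R^*(\cH\Delta)\le2\lambda$, \eqref{eq:norms} and \eqref{eq:rip} yield
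\[
\|\Delta\|_{[r]}\le2\Phi\lambda+4\delta\rho_0\|\Delta\|_{[r]},
\]
which proves the first claim. The second follows because \eqref{eq:interp} gives $\|\Delta\|_F^2\le4\rho_0\|\Delta\|_{[r]}^2$.
\end{proof}

The factor $\sqrt{\rho_0}$ is unavoidable under these hypotheses (see the end of Section \ref{sec:ex}). To remove it we need information on the spectrum of $\Xi$. We also need the norm to penalize extra singular values near $\Theta^*$, and not only at $\Theta^*$.

\begin{defn}\label{def:slope}
A number $\mu\in(0,\theta^*_{\min}]$ is a \emph{tail slope} if $\sum_{j>r}\theta_jx_j\ge\mu\sum_{j>r}x_j$ whenever $x$ is sorted, $\theta\in\partial f(x)$, and
\begin{equation}\label{eq:test}
f(x)\le f(\sigma^*),\qquad \|x_{1:r}-\sigma^*_{1:r}\|_2\le4\Phi\lambda\le\frac1{2\sqrt r}\sum_{j>r}x_j .
\end{equation}
Given a tail slope, we set $b=\Phi\max\{h,\sqrt r\}$ and $\rho_1=b/(r\mu)$.
\end{defn}

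\noindent\textbf{Remark:} It suffices that each sorted $r$-sparse vector within distance $4\Phi\lambda$ of $\sigma^*$ has a subgradient with all entries at least $\mu$. Indeed, for $x'=(x_{1:r},0)$, convexity then gives
\[
\langle\theta,x-x'\rangle\ge f(x)-f(x')\ge\mu\sum_{j>r}x_j .
\]
Thus $\mu$ is a locally uniform version of $\theta^*_{\min}$. We have $\theta^*_{\min}\le1$ because $\sum_j\theta_j^*\le f(1,\dots,1)$. If $\Theta^*\ne0$, then $\theta^*_{\max}\ge1$ because $f\ge\|\cdot\|_1$. Consequently
\[
\max\Big\{\rho_0,\frac{\Phi}{\sqrt r}\Big\}\le\rho_1\le\frac{\Phi}{\sqrt r}\cdot\frac{\theta^*_{\min}}{\mu}\cdot\rho .
\]

For the rest of this section, $m$ is an integer, $\epsilon=b/m$, and
\begin{equation}\label{eq:hyp}
6000\rho_1r\le m\le d/3,\qquad \delta\le r/m,\qquad \lambda\ge2R^*(\Xi).
\end{equation}
In particular, $\epsilon\le\mu/6000$ and Theorem \ref{th:first} applies. We first bound the dual solution.

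\begin{lemm}\label{lem:dual}
Assume \eqref{eq:hyp} and $\hat\Theta\ne0$. There is a matrix $V\ne0$ such that $\Gamma=\cH V\in\partial R(\hat\Theta)$ and $Z/\lambda\in\partial R(V)$. With $\gamma=\sigma(\Gamma)$ and $E=\Gamma-V$, it satisfies
\[
\|V\|_\tn\le8b,\qquad \|E\|_{[j]}\le10\epsilon\sqrt j\quad(j\ge r),\qquad \sum_{j\le m}\gamma_j\le18b .
\]
\end{lemm}

\begin{proof}
The point $\Theta^*$ is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. They give $\nu\ge0$ and $V_0\in\partial R^*(Z)$ with $\nu\cH V_0\in\partial R(\hat\Theta)$ and $\nu(R^*(Z)-\lambda)=0$. Since $\hat\Theta\ne0$, the matrix $V=\nu V_0$ is nonzero. Hence $R^*(Z)=\lambda$ and $\ip ZV=\lambda R(V)$, which means $Z/\lambda\in\partial R(V)$. By \eqref{eq:cone} and Theorem \ref{th:first},
\[
\lambda R(V)=\ip\Xi V-\ip\Delta\Gamma\le\frac\lambda2R(V)+R(\Theta^*)-R(\hat\Theta)\le\frac\lambda2R(V)+4h\Phi\lambda .
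\]
Thus $\|V\|_\tn\le R(V)\le8b$. Next, $\|\Gamma\|_{[r]}\le\Phi\le b/\sqrt r$, so \eqref{eq:rip} gives $\|E\|_{[r]}\le\delta(\|E\|_{[r]}+9b/\sqrt r)$. It follows that $\|E\|_{[r]}\le10\delta b/\sqrt r\le10\epsilon\sqrt r$, and the bound extends to $j\ge r$. Finally, $\sum_{j\le m}\gamma_j\le\|V\|_\tn+\sqrt m\|E\|_{[m]}\le18b$.
\end{proof}

\begin{theo}\label{th:det}
Assume \eqref{eq:hyp}, and define the edge gap $g=\sigma_1(\Xi)-\sigma_{3m}(\Xi)$. Then
\[
\|\hat\Theta-\Theta^*\|_F\le12\,\Phi\lambda+11\sqrt m\,g .
\]
\end{theo}

\begin{proof}
Put $N=4\Phi\lambda\ge\|\Delta\|_{[r]}$, $D=\|\Delta\|_F$ and $T=\|\Delta\|_\tn$. If $T\le4\sqrt rN$, then \eqref{eq:interp} gives $D\le\sqrt5N$, and we are done. So assume $T>4\sqrt rN$.

\medskip\noindent\emph{Step 1: the tail of $\hat\Theta$ is penalized.}
Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\sigma_{2r+j}(\Delta)\le\hat\sigma_{r+j}\le\sigma_j(\Delta).
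\end{equation}
Hence $\sum_{j>r}\hat\sigma_j\ge T-2\sqrt rN\ge T/2>2\sqrt rN$. In particular, Lemma \ref{lem:dual} applies. By Mirsky's inequality, $x=\hat\sigma$ satisfies \eqref{eq:test}.

Let $J$ be the number of $j\ge1$ with $\gamma_{r+j}\ge\mu/2$. Since $\gamma_m\le18\epsilon<\mu/2$, we have $r+J<m$. Apply Definition \ref{def:slope} to $\gamma\in\partial f(\hat\sigma)$ and remove the terms with $\gamma_{r+j}<\mu/2$. This gives
\begin{equation}\label{eq:Slow}
S:=\sum_{j=1}^J\gamma_{r+j}\hat\sigma_{r+j}\ge\frac\mu2\sum_{j>r}\hat\sigma_j\ge\frac{\mu T}4 .
\end{equation}
In particular $J\ge1$.

\medskip\noindent\emph{Step 2: alignment of singular vectors.}
For a matrix $M$, let $\widetilde M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. Its eigenvalues are $\pm\sigma_i(M)$, together with $p-d$ zeros. A singular pair $(u_i,v_i)$ gives the eigenvector $(u_i,v_i)/\sqrt2$ for $\sigma_i(M)$.

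We use Lemma \ref{lem:facts}(ii) twice. Let $e_1,e_2,\dots$ be the eigenvectors given by the common singular pairs of $\hat\Theta$ and $\Gamma$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors given by the first $m$ common singular pairs of $Z$ and $V$. Then $\widetilde Z\succeq\sigma_m(Z)I$ on the range of $\Pi$. Also, $\Pi$ commutes with $\widetilde V$, and on the kernel of $\Pi$ we have $\widetilde V\preceq\sigma_{m+1}(V)I\preceq8\epsilon I$.

For $i\le r+J$ we have $(\gamma_iI-\widetilde V)e_i=\widetilde Ee_i$ and $\gamma_i-8\epsilon\ge\gamma_i/2$. Applying $I-\Pi$ gives
\[
\gamma_i\|(I-\Pi)e_i\|_2\le2\|\widetilde Ee_i\|_2 ,
\]
as in the Davis--Kahan argument \cite{DK}. For $1\le j\le J$, let $Y_j$ be the matrix with columns $\gamma_i(I-\Pi)e_i$, $i\le r+j$. Since $\|\widetilde Ee_i\|_2^2=(\|Ev_i\|_2^2+\|E^Tu_i\|_2^2)/2$,
\[
\|Y_j\|_F\le2\|E\|_{[r+j]}\le20\epsilon\sqrt{r+j}.
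\]
Write $l=l(j)=\lceil j/4\rceil$ and $\nu_j=\sigma_l(Y_j)$. Each value of $l$ occurs at most four times. We have
\begin{equation}\label{eq:nu}
\nu_j\le60\epsilon\quad(r<j\le J),\qquad \sum_{j\le\min\{r,J\}}\nu_j^2\le(60\epsilon)^2r .
\end{equation}
The first bound follows from $\nu_j\le\|Y_j\|_F/\sqrt l$. For the second, put $j_0=\min\{r,J\}$. Then $\nu_j\le\sigma_l(Y_{j_0})$ for $j\le j_0$, so the sum is at most $4\|Y_{j_0}\|_F^2$.

\medskip\noindent\emph{Step 3: a bound for each spurious singular value.}
Let $F=(\cH-I)\Delta$, so that $\Delta=\Xi-Z-F$. By \eqref{eq:rip},
\begin{equation}\label{eq:F}
\|F\|_{[r]}\le2\sqrt r\,T/m .
\end{equation}
Weyl's inequality then gives
\begin{equation}\label{eq:Zm}
\sigma_m(Z)\ge\sigma_{3m}(\Xi)-\sigma_m(\Delta)-\sigma_m(F)\ge\sigma_{3m}(\Xi)-3T/m .
\end{equation}
Fix $j\le J$. Choose a unit vector $z=\sum_{i\le r+j}c_ie_i$ such that:
\begin{itemize}
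\item $z$ is orthogonal to the eigenvectors of $\widetilde{\Theta^*}$ with positive eigenvalues;
\item $z+\Pi z$ is orthogonal to the eigenvectors of $\widetilde\Delta$ for $\pm\sigma_1(\Delta),\dots,\pm\sigma_{l-1}(\Delta)$;
\item $\Pi z$ is orthogonal to the eigenvectors of $\widetilde F$ for $-\sigma_1(F),\dots,-\sigma_{l-1}(F)$;
\item $(c_i/\gamma_i)_i$ is orthogonal to the first $l-1$ right singular vectors of $Y_j$.
\end{itemize}
Here eigenvectors are taken from fixed orthonormal eigenbases. These are at most $r+4(l-1)<r+j$ linear conditions, so such a $z$ exists.

The first condition gives $\hat\sigma_{r+j}\le z^T(\widetilde{\Theta^*}+\widetilde\Delta)z\le z^T\widetilde\Delta z$. The last gives $\|z-\Pi z\|_2\le\nu_j/\gamma_{r+j}$. Now write
\[
z^T\widetilde\Delta z=(\Pi z)^T(\widetilde\Xi-\widetilde Z-\widetilde F)\Pi z+(z-\Pi z)^T\widetilde\Delta(z+\Pi z).
\]
Using the other two conditions and \eqref{eq:Zm}, we obtain
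\begin{equation}\label{eq:point}
\hat\sigma_{r+j}\le g+\frac{3T}m+\sigma_l(F)+\frac{2\nu_j\sigma_l(\Delta)}{\gamma_{r+j}},\qquad 1\le j\le J .
\end{equation}

\medskip\noindent\emph{Step 4: the trace norm.}
Let $\beta=\sum_{j\le J}\gamma_{r+j}\le18b$. Multiply \eqref{eq:point} by $\gamma_{r+j}$ and sum over $j$. The second term contributes at most $54\epsilon T$. By \eqref{eq:F} and $\|\gamma_{1:r}\|_2\le b/\sqrt r$, the third contributes at most
\[
4\sum_{i\le m}\gamma_i\sigma_i(F)\le4\Big(\frac b{\sqrt r}+\frac{18b}{\sqrt r}\Big)\|F\|_{[r]}\le152\epsilon T .
\]
By \eqref{eq:nu} and the Cauchy--Schwarz inequality, the fourth contributes at most
\[
2\big(60\epsilon\sqrt r\cdot2N+60\epsilon\cdot4T\big)\le540\epsilon T .
\]
Hence $S\le\beta g+750\epsilon T\le\beta g+\mu T/8$. With \eqref{eq:Slow} this gives $S\le2\beta g$. Since $S\ge\beta\hat\sigma_{r+J}$ and $S\ge\mu T/4$, we conclude that
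\begin{equation}\label{eq:T}
\hat\sigma_{r+J}\le2g,\qquad T\le144\,bg/\mu\le mg .
\end{equation}

\medskip\noindent\emph{Step 5: the Frobenius norm.}
We bound the $\ell_2$ norm of $(\hat\sigma_{r+j})_j$ on three ranges that cover all $j\ge1$. On $j\le r$ it is at most $N$, by \eqref{eq:weyl}. On $j>J$ it is at most $\sqrt{2gT}\le\sqrt{2m}\,g$, by \eqref{eq:weyl} and \eqref{eq:T}. On $r<j\le J$, the bounds \eqref{eq:nu}, \eqref{eq:point} and \eqref{eq:T} give
\[
\hat\sigma_{r+j}\le4g+\sigma_l(F)+0.04\,\sigma_l(\Delta).
\]
Since $\|F\|_{[m]}\le2T/\sqrt m\le2\sqrt m\,g$, the norm on this range is at most $8\sqrt m\,g+0.08D$. The first $2r$ singular values of $\Delta$ have norm at most $\sqrt2N$, so \eqref{eq:weyl} yields
\[
D\le(1+\sqrt2)N+(8+\sqrt2)\sqrt m\,g+0.08D .
\]
Therefore $D\le3N+11\sqrt m\,g$.
\end{proof}

\section{Background and Preliminaries}\label{sec:prelim}

From now on, the $X_i$ are independent copies of a centered isotropic matrix $X$ with $\|\ip XW\|_{\psi_2}\le\kappa\|W\|_F$ for all $W$. Here $\|x\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|x|^q)^{1/q}$. The entries of $X$ need not be independent. The $\omega_i$ are i.i.d., centered, independent of the $X_i$, and satisfy $\|\omega_i\|_{\psi_2}\le\tau$. Positive constants $c,C,C_0,\dots$ depend only on $\kappa$, and $c,C$ may change from line to line.

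\subsection{Sub-Gaussian random matrices}

The next two properties are standard \cite{CP,Ve}.

\medskip\noindent\textbf{Property 1:} For every unit vector $a\in\R^n$ and every $t\ge1$, we have $\|\sum_ia_iX_i\|_\op\le Ct\sqrt p$ with probability at least $1-2e^{-t^2p}$.

\begin{proof}
For unit vectors $u,v$, the variable $u^T(\sum_ia_iX_i)v$ has $\psi_2$ norm at most $C$. Take a union bound over $1/4$-nets of the two spheres, which involve at most $9^{d+p}$ pairs.
\end{proof}

\noindent\textbf{Property 2:} Let $n\ge Crp$ and fix a matrix $W$. There is a constant $C_0\ge1$ such that, with probability at least $1-Ce^{-p}$,
\[
\delta\le C\sqrt{\frac{rp}n},\quad \|\omega\|_2\le C\tau\sqrt n,\quad
\|\Xi\|_\op\le\frac{C_0\tau}2\sqrt{\frac pn},\quad \|(\cH-I)W\|_\op\le C\sqrt{\frac pn}\,\|W\|_F .
\]

\begin{proof}
For fixed unit matrices $A,B$, Bernstein's inequality gives $|\ip{(\cH-I)A}{B}|\le t$ with probability at least $1-2e^{-cnt^2}$, for $t\le1$. The unit matrices of rank at most $r$ have a $1/6$-net of size at most $54^{(d+p+1)r}$ \cite[Lemma 3.1]{CP}. A difference of two such matrices is a sum of two orthogonal matrices of rank at most $r$. Hence $\delta$ is at most the maximum over pairs from the net plus $2\sqrt2\,\delta/6$, and a union bound proves the first claim. The fourth follows in the same way from the nets of Property 1. The second is Bernstein's inequality for $\sum_i\omega_i^2$. The third follows from the second and Property 1, conditionally on $\omega$.
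\end{proof}

\subsection{Gaussian random matrices}

Let $G\in\R^{d\times p}$ have i.i.d.\ standard Gaussian entries. By \cite{Si,DE}, $\sigma(G)$ has the law of $\sigma(B)$, where $B$ is lower bidiagonal with independent entries $B_{ii}\sim\chi_{p-i+1}$ and $B_{i+1,i}\sim\chi_{d-i}$. As in \cite{DI}, we compare $B$ with a deterministic matrix. Let $\bar B$ be obtained by replacing each $\chi_k$ with $\sqrt k$. The entries of $B-\bar B$ are independent with bounded $\psi_2$ norms, and its operator norm is at most twice its largest absolute entry. Hence
\begin{equation}\label{eq:BB}
\E\,e^{\|B-\bar B\|_\op}\le Cd,\qquad \mathbb P\big(\|B-\bar B\|_F>C\sqrt p\big)\le e^{-p}.
\end{equation}
Put $\bar\sigma=\sigma(\bar B)$, $L=\sqrt p+\sqrt d$ and $s_j=j^{2/3}d^{-1/6}$. The following form of the usual edge scaling is uniform in the aspect ratio.

\medskip\noindent\textbf{Property 3:} We have $0\le L-\bar\sigma_j\le Cs_j$ for $1\le j\le d$, and $L-\bar\sigma_j\ge cs_j$ for $2\le j\le d$.

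\begin{proof}
Clearly $\|\bar B\|_\op\le L$. Let $K_\ell$ be the $(\ell+1)\times\ell$ bidiagonal matrix with diagonal $\sqrt p$ and subdiagonal $\sqrt d$. Then $K_\ell^TK_\ell$ is tridiagonal Toeplitz, so for $j\le\ell$,
\[
\sigma_j(K_\ell)^2=L^2-4\sqrt{pd}\,\sin^2\frac{j\pi}{2(\ell+1)},\qquad L-\sigma_j(K_\ell)\asymp\sqrt d\,\frac{j^2}{\ell^2}.
\]
Up to zero rows, the first $\ell$ columns of $\bar B$ differ from $K_\ell$ by at most $2\ell/\sqrt d$ in operator norm. Taking $\ell=\lceil(dj^2)^{1/3}\rceil\in[j,d]$ gives $\bar\sigma_j\ge L-Cs_j$.

For the other direction, let $j\ge2$ and $\ell=\lfloor t(dj^2)^{1/3}\rfloor$ with a small constant $t>0$. Deleting the entry $(\ell+1,\ell)$ is a change of rank at most one, and it splits $\bar B$ into two diagonal blocks. If $\ell=0$, there is nothing to delete. The lower block has norm at most $L-(\ell+1)/(2\sqrt d)\le L-ts_j/2$. The $(j-1)$-th singular value of the upper block, if there is one, is at most $L-ct^{-2}s_j+2ts_j$. For small $t$, Weyl's inequality gives $\bar\sigma_j\le L-ts_j/2$.
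\end{proof}

\section{Error Bounds with Sub-Gaussian Measurement and Noise}\label{sec:rand}

Property 2 controls $\delta$ and $\lambda$ in Theorem \ref{th:det}. It remains to control the edge gap.

\subsection{Bounding the edge gap $g$}

Estimates of singular values up to constant factors cannot bound their differences, so we compare $\Xi$ with a Gaussian matrix additively. The method is Lindeberg's exchange \cite{Ch}. Related comparisons for sums of independent matrices appear in \cite{BvH,CDBBT,Tr}.

\begin{lemm}\label{lem:edge}
Let $a\in\R^n$, $Y=\sum_ia_iX_i$, $1\le k\le cd$ and $u\ge\log(3d)$. With probability at least $1-Cde^{-u}$,
\[
\sigma_1(Y)-\sigma_k(Y)\le C\big((s_k+u)\|a\|_2+u\sqrt p\,\|a\|_3\big).
\]
\end{lemm}

\begin{proof}
Assume $\|a\|_2=1$ and put $\eta_0=1+\sqrt p\|a\|_3$. For $\eta\ge\eta_0$, define
\[
Q_\eta(M)=d+2\sum_{j\le d}\cosh\frac{\sigma_j(M)}\eta,\qquad P_\eta(M)=\sum_{j\le d}e^{(\sigma_j(M)-L)/\eta}.
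\]
Then $P_\eta\le e^{-L/\eta}Q_\eta\le3P_\eta$. The function $Q_\eta$ is smooth, since it differs from $\Tr e^{\widetilde M/\eta}$ by a constant.

\emph{Derivatives.} The rows of two matrices $M,W$ span at most $2d$ dimensions. Representing them as $d\times2d$ matrices and dilating, we get
\[
Q_\eta(M+tW)=\Tr e^{(A+tA')/\eta}
\]
for symmetric $3d\times3d$ matrices $A,A'$ with $\|A'\|_\op=\|W\|_\op$. By Duhamel's formula and H\"older's inequality for Schatten norms, the $q$-th derivative in $t$ is at most $(\|W\|_\op/\eta)^qQ_\eta(M+tW)$ in absolute value. Let $\psi=Q_\eta^{\pm\eta/\eta_0}$, with either sign. The chain rule gives
\[
\Big|\frac{d}{dt}\log\psi(M+tW)\Big|\le\frac{\|W\|_\op}{\eta_0},\qquad
\Big|\frac{d^3}{dt^3}\psi(M+tW)\Big|\le C\frac{\|W\|_\op^3}{\eta_0^3}\,\psi(M+tW).
\]

\emph{Exchange.} The matrices $X$ and $G$ have the same first two moments, and $|a_i|\sqrt p/\eta_0\le|a_i|/\|a\|_3\le1$. Taylor's theorem and Property 1 therefore give, for fixed $M$,
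\[
|\E\psi(M+a_iX)-\E\psi(M+a_iG)|\le C\frac{|a_i|^3}{\|a\|_3^3}\,\psi(M),\qquad \E\psi(M+a_iG)\ge c\,\psi(M).
\]
Thus $\E\psi(M+a_iX)\le(1+C|a_i|^3/\|a\|_3^3)\,\E\psi(M+a_iG)$. Exchanging the summands one at a time, conditionally on the others, yields $\E\psi(Y)\le C\,\E\psi(G)$. By \eqref{eq:BB}, the right side is at most $Cd\,\psi(\bar B)$. Markov's inequality for both signs now shows that, for each fixed $\eta\ge\eta_0$,
\begin{equation}\label{eq:Q}
|\log Q_\eta(Y)-\log Q_\eta(\bar B)|\le u\eta_0/\eta
\end{equation}
with probability at least $1-Cde^{-u}$.

\emph{Counting.} Set $\eta=C_1s_k+u\eta_0$, with $C_1$ chosen below, and use \eqref{eq:Q} at $\eta_0$, $\eta$ and $2\eta$. The first of these gives
\[
\sigma_1(Y)\le\eta_0\log Q_{\eta_0}(Y)\le L+\eta_0\log(3d)+u\eta_0\le L+2\eta .
\]
Let $k_\eta=\min\{d,d^{1/4}\eta^{3/2}\}\ge1$. Property 3 gives $P_\eta(\bar B)\ge ck_\eta$ and $P_{2\eta}(\bar B)\le Ck_\eta$. By \eqref{eq:Q}, the same bounds hold for $Y$, with constants independent of $C_1$.

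The singular values below $L-C_2\eta$ contribute at most $e^{-C_2/2}P_{2\eta}(Y)$ to $P_\eta(Y)$. For large $C_2$, this is at most half of $P_\eta(Y)$. Every other singular value contributes at most $e^2$. Hence at least $c_1k_\eta$ singular values are at least $L-C_2\eta$. If $k\le c_1d$ and $C_1^{3/2}\ge1/c_1$, then $c_1k_\eta\ge k$. It follows that $\sigma_1(Y)-\sigma_k(Y)\le(2+C_2)\eta$.
\end{proof}

\subsection{Bounding the estimation error}

\begin{theo}[Main theorem]\label{th:main}
Let $R$ be any unitarily invariant norm, normalized as in Section \ref{sec:det}. Let $\rank(\Theta^*)\le r$ and $\lambda\ge C_0\tau\sqrt{p/n}$. The following bounds hold for all solutions of \eqref{eq:gds}.
\begin{itemize}
\item[(a)] If $n\ge C\rho_0^2rp$, then with probability at least $1-Ce^{-p}$,
\[
\|\hat\Theta-\Theta^*\|_F\le8\sqrt{\rho_0}\,\Phi\lambda .
\]
\item[(b)] If $n\ge C\rho_1^2rp$ and $\rho_1r\le cd$, then with probability at least $1-C\exp(-p^{1/14})$,
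\[
\|\hat\Theta-\Theta^*\|_F\le C\Phi\lambda+C\frac\tau{\sqrt n}\cdot\frac{(\rho_1r)^{7/6}}{d^{1/6}} .
\]
\item[(c)] If $C\rho_1^2rp\le n\le dp$, then with the probability in (b),
\[
\|\hat\Theta-\Theta^*\|_F\le C\Phi\lambda .
\]
\end{itemize}
One may replace $\rho_0$ and $\rho_1$ by upper bounds. The events then do not depend on $R$ or $\Theta^*$.
\end{theo}

\begin{proof}
Property 2 gives $\lambda\ge2\|\Xi\|_\op\ge2R^*(\Xi)$ and the required bound on $\delta$, so (a) follows from Theorem \ref{th:first}.

For (b), take $m=\lceil6000\rho_1r\rceil$. Then $n\ge Cm^2p/r$, and \eqref{eq:hyp} holds by Property 2. With probability at least $1-Cne^{-cn^{1/6}}$, all $|\omega_i|$ are at most $\tau n^{1/12}$. Hoeffding's inequality for the truncated cubes then gives $\|\omega\|_3\le C\tau n^{1/3}$, outside a further event of probability $e^{-\sqrt n}$. Since $n\ge p$, both failure probabilities are at most $C\exp(-p^{1/14})$.

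Conditionally on $\omega$, apply Lemma \ref{lem:edge} with $a=\omega/n$, $k=3m$ and $u=p^{1/14}+\log(3d)\le Cp^{1/14}$. This gives
\[
mg^2\le\frac{C\tau^2}n\Big(A+p^{1/7}m+p^{8/7}mn^{-1/3}\Big),\qquad A=\frac{m^{7/3}}{d^{1/3}}\ge\frac{m^{7/3}}{p^{1/3}} .
\]
The last two terms in parentheses are at most $rp+A$, because
\[
p^{1/7}m\le p^{4/7}A^{3/7},\qquad p^{8/7}mn^{-1/3}\le p^{17/21}(mr)^{1/3}\le(rp)^{6/7}A^{1/7}.
\]
As $\tau\sqrt{rp/n}\le\Phi\lambda$, Theorem \ref{th:det} proves (b).

In (c) we have $\rho_1r\le\rho_1^2r\le d/C$, so (b) applies. Moreover $(\rho_1r)^{7/6}d^{-1/6}\le\rho_1r\le\sqrt{rp}$, so the second term in (b) is absorbed by the first.
\end{proof}

The term $\Phi\lambda$ is necessary for every norm. Since $\Phi^2\le\rho_1^2r$, the next theorem covers the sample sizes in (b) and (c).

\begin{theo}\label{th:lower}
If $n\ge C\Phi^2p$ and $\lambda\ge C_0\tau\sqrt{p/n}$, then there is a $\Theta^*$ of rank at most $r$ such that $\|\hat\Theta-\Theta^*\|_F=\Phi\lambda/4$ with probability at least $1-Ce^{-p}$.
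\end{theo}

\begin{proof}
By duality, $\Phi=\max\{\|\theta\|_2\mid\|\theta\|_0\le r,\ f^*(\theta)\le1\}$. So there is a $\Theta^*$ of rank at most $r$ with $R^*(\Theta^*)\le\lambda/4$ and $\|\Theta^*\|_F=\Phi\lambda/4$. By Property 2,
\[
R^*(\Xi+\cH\Theta^*)\le\frac\lambda2+\frac\lambda4+C\sqrt{\frac pn}\,\Phi\lambda\le\lambda .
\]
Thus $0$ is feasible, and $\hat\Theta=0$.
\end{proof}

\subsection{Bounding the Gaussian width from below}

We now show that a better evaluation of the geometric measures in \eqref{eq:old} cannot give Theorem \ref{th:main}. Recall that $w(\mathcal A)=\E\sup_{W\in\mathcal A}\ip GW$. From $\|G\|_F^2\le\|G\|_\op\|G\|_\tn$ and the Cauchy--Schwarz inequality, we get $\E\|G\|_\tn\ge cd\sqrt p$. Since $\|G\|_\tn/d\le R^*(G)\le\|G\|_\op$, it follows that $w(\Omega_R)\asymp\sqrt p$. So our smallest admissible $\lambda$ has the order used in \eqref{eq:old}.

\begin{theo}\label{th:width}
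Let $\rank(\Theta^*)=r\le d/2$, and choose $\theta^*$ to minimize $\rho_0$. Then $\Psi\ge\Phi$, and
\[
\Psi\,w(\Omega_R)\ge w(\mathcal A)\ge c\sqrt{p\min\{d,\rho_0^2r\}} .
\]
\end{theo}

\begin{proof}
Every direction that shrinks the $r$ nonzero singular values of $\Theta^*$ lies in $\mathcal E$, so $\Psi\ge\Phi$. The first displayed inequality holds because $\mathcal A\subseteq\Psi\Omega_R$.

Put $s=\min\{d-r,\rho_0^2r\}$. For $\theta\in\partial f(\sigma^*)$, let $\bar\theta$ be the mean of its last $d-r$ entries. Replacing those entries by $\bar\theta$ gives another subgradient. Its first $r$ entries are at least $\bar\theta$, since otherwise a swap would increase its inner product with $\sigma^*$. If $\bar\theta>0$, sorting this subgradient and using the minimality of $\rho_0$ gives $\|\theta_{1:r}\|_2\ge\sqrt s\,\bar\theta$. This inequality is trivial if $\bar\theta\le0$.

By the minimax theorem, there is an $x\in\R^r$ with $\|x\|_2\le1$ and $\langle x,\theta_{1:r}\rangle+\sqrt s\,\bar\theta\le0$ for all $\theta\in\partial f(\sigma^*)$. In singular bases of $\Theta^*$, let
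\[
W_O=\Diag(x)\oplus\frac{\sqrt s}{d-r}\,O,
\]
where $O\in\R^{(d-r)\times(p-r)}$ has orthonormal rows. The directional derivative of $R$ at $\Theta^*$ along $W_O$ is nonpositive. Hence $W_O-t\Theta^*\in\mathcal E$ for all $t>0$, and $W_O$ lies in the closure of $\mathcal E$. Its Frobenius norm is independent of $O$ and at most $\sqrt2$. Choosing $O$ as the polar factor of the corresponding block $G'$ of $G$ gives
\[
w(\mathcal A)\ge\frac{\sqrt s}{\sqrt2\,(d-r)}\,\E\|G'\|_\tn\ge c\sqrt{sp}. \qedhere
\]
\end{proof}

In particular, if $w^2(\mathcal A)\le c\,dp$ for a small $c$, then the sample size in Theorem \ref{th:main}(a) is at most a constant times $w^2(\mathcal A)$. The same is true in (b) and (c) when $\rho_1\asymp\rho_0$.

\section{Examples}\label{sec:ex}

In this section $\lambda=C_0\tau\sqrt{p/n}$.

\subsection{Norms with a trace-norm component}

Let $R=(1-\mu)R_0+\mu\|\cdot\|_\tn$, where $R_0$ is any normalized unitarily invariant norm and $0<\mu\le1$. Every sorted vector has a sorted subgradient with all entries at least $\mu$. So $\mu$ is a tail slope for every $\Theta^*$, and $\rho_1\le\Phi^2/(r\mu)$. For $C\Phi^4p/(r\mu^2)\le n\le dp$, Theorems \ref{th:main} and \ref{th:lower} give
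\[
\sup_{\rank(\Theta^*)\le r}\|\hat\Theta-\Theta^*\|_F\asymp\Phi\,\tau\sqrt{\frac pn}
\]
with probability at least $1-C\exp(-p^{1/14})$. The constants do not depend on $\mu$. The case $\mu=1$ recovers the rate of \cite{CP}.

\subsection{Spectral $k$-support norm}

As in \cite{CB}, take $k=r=\rank(\Theta^*)$. The normalized gauge is $f=\sqrt r\,\|\cdot\|_r^{sp}$, where $\|\cdot\|_r^{sp}$ is the $r$-support norm \cite{AFS}. Thus $R^*=\|\cdot\|_{[r]}/\sqrt r$, we have $f(x)=\sqrt r\|x\|_2$ for $r$-sparse $x$, and $\Phi=\sqrt r$. By \cite{MPS},
\[
f(x)^2=r\inf\Big\{\sum_jx_j^2/\zeta_j\ \Big|\ 0<\zeta_j\le1,\ \sum_j\zeta_j\le r\Big\}.
\]
Let $x$ be sorted with $x_r>0$, and let $t(x)\ge x_r$ be the largest solution $t$ of $\sum_j\min\{x_j/t,1\}=r$. On the support of $x$, the optimal weights are $\zeta_j=\min\{x_j/t(x),1\}$. Freezing them gives a smooth upper bound for $f$ on that coordinate subspace, with equality at $x$. Hence every $\theta\in\partial f(x)$ satisfies
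\begin{equation}\label{eq:sub}
\theta_j=\frac{r\max\{x_j,t(x)\}}{f(x)}\qquad\text{whenever }x_j>0 .
\end{equation}

\noindent\textbf{The parameter $\rho_0$:} The best subgradient is $\theta^*_j=\sqrt r\max\{\sigma^*_j,\sigma^*_r\}/\|\Theta^*\|_F$. It gives
\[
h=\sqrt r,\qquad \rho_0=\frac1{\theta^*_{\min}}=\frac{\|\Theta^*\|_F}{\sqrt r\,\sigma^*_r}\le\frac{\sigma^*_1}{\sigma^*_r}=\rho .
\]

\noindent\textbf{The tail slope:} Let $x$ satisfy \eqref{eq:test}, put $t=t(x)$, and let $l\ge1$ count the indices $j\le r$ with $x_j\le t$. The equation for $t$ gives $\sum_{j>r}x_j\le lt$. Therefore
\[
\sqrt l\,(\sigma_r^*-t)\le\|x_{1:r}-\sigma^*_{1:r}\|_2\le\frac{lt}{2\sqrt r}\le\frac{\sqrt l\,t}2 ,
\]
so $t\ge2\sigma^*_r/3$. By \eqref{eq:sub} and $f(x)\le f(\sigma^*)$, the number $\mu=1/(2\rho_0)$ is a tail slope at every noise level. Thus $b=r$ and $\rho_1=2\rho_0$.

\begin{theo}\label{th:ksup}
Let $r\ge2$, $\rho_0\ge1$, $\rho_0r\le cd$ and $n\ge C\rho_0^2rp$. Put
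\[
\varepsilon_n=\frac\tau{\sqrt n}\Big(\sqrt{rp}+\frac{(\rho_0r)^{7/6}}{d^{1/6}}\Big).
\]
\begin{itemize}
\item[(a)] Every rank-$r$ matrix $\Theta^*$ with this value of $\rho_0$ satisfies $\|\hat\Theta-\Theta^*\|_F\le C\varepsilon_n$ with probability at least $1-C\exp(-p^{1/14})$. If $n\le dp$, then $\varepsilon_n\le2\tau\sqrt{rp/n}$.
\item[(b)] If the $X_i$ are standard Gaussian and $\omega_i\sim N(0,\tau^2)$, then some such $\Theta^*$ satisfies $\|\hat\Theta-\Theta^*\|_F\ge c\varepsilon_n$ with probability at least $1-Ce^{-p}$.
\end{itemize}
\end{theo}

\begin{proof}
Part (a) is Theorem \ref{th:main} with $\rho_1=2\rho_0$. For (b), take
\[
\sigma^*_{1:r}=M\big(\sqrt{\rho_0^2r-r+1},\,1,\dots,1\big),
\]
where $M$ is sufficiently large in terms of $d,r,\rho_0,\lambda$. Put $m=\lceil12000\rho_0r\rceil$ and $D=\|\Delta\|_F$. We work on the event \eqref{eq:hyp}, which has the required probability by Property 2.

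\medskip\noindent\emph{Step 1: the first term.}
Let $W=\Theta^*/\|\Theta^*\|_F$. Then $R^*(\cH W)\le2/\sqrt r$, so $\Theta^*-\frac14\lambda\sqrt r\,W$ is feasible. Thus $R(\Theta^*)-R(\hat\Theta)\ge\lambda r/4$, and \eqref{eq:cone} gives
\begin{equation}\label{eq:bias}
D\ge\lambda\sqrt r/4 .
\end{equation}
This proves (b) when $\rho_0$ is bounded. From now on, $\rho_0$ exceeds a large constant.

\medskip\noindent\emph{Step 2: the residual has many equal singular values.}
Suppose that $\sigma_{2m}(\Xi)\ge\alpha\lambda$ for some $\alpha\in(0,1]$, and that $q=\lfloor\alpha\rho_0r/24\rfloor\ge r$. We show deterministically that
\begin{equation}\label{eq:flat}
6D\ge\min\Big\{\alpha\lambda\sqrt m,\ \min_{\zeta\in\R}\Big(\sum_{j=r}^q(\sigma_j(\Xi)-\zeta)^2\Big)^{1/2}\Big\}.
\end{equation}
Use the notation of Lemma \ref{lem:dual}. Theorem \ref{th:first} bounds $D$ independently of $M$, so $\hat\sigma/M$ tends uniformly to the fixed vector $\sigma^*/M$ as $M\to\infty$. By upper semicontinuity of $\partial f$ and \eqref{eq:sub}, $\gamma_{1:r}$ tends to $\theta^*_{1:r}$. For large $M$ we therefore have
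\[
\hat\sigma_r>0,\qquad \gamma_1\ge0.8\sqrt r,\qquad \mu\le\gamma_r\le\gamma_2\le2/\rho_0 .
\]
By \eqref{eq:sub}, $\gamma_j=\gamma_r$ for $r\le j\le\rank(\hat\Theta)$. Since $\gamma_m\le18\epsilon<\mu$, we get $\rank(\hat\Theta)<m$. Hence $\|\Delta\|_\tn\le\sqrt{2m}\,D$, and \eqref{eq:rip} gives
\begin{equation}\label{eq:XiZ}
\|\Xi-Z\|_{[m]}=\|\cH\Delta\|_{[m]}\le D+\big(\sqrt{r/m}+\sqrt2\big)D\le3D .
\end{equation}
We may assume $6D<\alpha\lambda\sqrt m$. Weyl's inequality then gives $\sigma_r(Z)\ge\sigma_{2m}(\Xi)-3D/\sqrt m\ge\alpha\lambda/2$.

Let $v=\sigma(V)$, $z=\sigma(Z)/\lambda\in\partial f(v)$ and $q'=\rank(V)$. If $q'<r$, then $\langle z,v\rangle=\sqrt r\|v\|_2$ and $\|z_{1:r}\|_2\le\sqrt r$ would force $z_r=0$. So $q'\ge r$. Lemma \ref{lem:dual} and Weyl's inequality give
\[
v_1\ge\gamma_1-10\epsilon\sqrt r\ge\frac{\sqrt r}2,\qquad
\sum_{j\ge2}v_j\le\sum_{j=2}^{q'}\big(\gamma_2+\sigma_{j-1}(E)\big)\le\frac{3q'}{\rho_0}.
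\]
The first bound gives $f(v)\ge r/2$. The second, together with $r\le1+\sum_{j\ge2}v_j/t(v)$, gives $t(v)\le6q'/(\rho_0r)$. By \eqref{eq:sub},
\[
\frac\alpha2\le z_r=\dots=z_{q'}=\frac{r\,t(v)}{f(v)}\le\frac{12q'}{\rho_0r}.
\]
Thus $q'\ge q$ and $\sigma_r(Z)=\dots=\sigma_q(Z)$. Mirsky's inequality and \eqref{eq:XiZ} now prove \eqref{eq:flat}.

\medskip\noindent\emph{Step 3: the leading singular values of the noise are spread out.}
We can write $\Xi=\|\omega\|_2G/n$. By \eqref{eq:BB} and Mirsky's inequality, with probability at least $1-Ce^{-p}$,
\[
\|\omega\|_2\ge\tau\sqrt n/2,\qquad \|\sigma(G)-\bar\sigma\|_2\le C\sqrt p .
\]
Since $m$ is large and $m/d$ is small, Property 3 gives $\sigma_{2m}(G)\ge\bar\sigma_{3m}-C\sqrt{p/m}\ge\sqrt p/4$. So Step 2 applies with $\alpha=1/(8C_0)$.

By Property 3, for a small constant $c'$, the values $\bar\sigma_j$ with $r\le j\le c'q$ exceed those with $q/2\le j\le q$ by at least $cs_q$. Both ranges contain at least $cq$ indices, because $\rho_0$ is large. Hence $\bar\sigma_{r:q}$ is at distance at least $c\sqrt q\,s_q$ from every constant vector. Also $\sqrt{mp}\ge\sqrt q\,s_q$. Therefore \eqref{eq:flat} yields
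\[
D\ge\frac\tau{\sqrt n}\Big(c\,\frac{(\rho_0r)^{7/6}}{d^{1/6}}-C\sqrt p\Big).
\]
A suitable convex combination of this bound and \eqref{eq:bias} gives $D\ge c\varepsilon_n$.
\end{proof}

For $C\rho_0^2rp\le n\le dp$, the GDS thus attains the minimax rate $\tau\sqrt{rp/n}$. In the same range, Theorem \ref{th:width} shows that both \eqref{eq:old} and the Gaussian width rate are at least $c\rho_0\tau\sqrt{rp/n}$. Here $\rho_0$ can be of order $\sqrt{d/r}$.

\medskip\noindent\textbf{Remark:} Step 2 also shows that Theorem \ref{th:first} is sharp for arbitrary noise. Take $\cH=I$ and $\alpha=1/4$. Let $\Xi$ have $\lfloor q/2\rfloor$ singular values equal to $\lambda/2$ and the rest equal to $\lambda/4$. Then \eqref{eq:flat} gives $D\ge c\sqrt{\rho_0}\,\Phi\lambda$.

\section{Conclusions}\label{sec:conc}

For unitarily invariant norms, the geometry of the error cone can greatly overstate the error of the generalized Dantzig selector. We bounded that error by the unavoidable bias $\Phi\lambda$ plus a term that measures the spread of the leading singular values of the noise. The second term is negligible when $n\le dp$, and both terms are attained by the spectral $k$-support norm. We have not determined whether the sample size $\rho_1^2rp$ is necessary for \eqref{eq:new} when $\rho_1$ is much larger than $\rho_0$.

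\end{document}
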